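# Principal Differences in High Dimensions: Exact Limits and a Sharp Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal differences analysis (PDA) compares two samples along the projection that maximizes their Wasserstein distance. We determine its exact behavior when the dimension is proportional to the sample size. The two populations may differ arbitrarily on a subspace of fixed dimension, and the remaining variation is Gaussian with general covariance. The optimal value converges to that of an explicit variational problem, whose maximizers give the limiting alignment of the fitted direction with the subspace. There is a sharp threshold for nonzero alignment. It recovers the transition of spiked PCA as a special case, and it can be discontinuous when the first two moments agree. The main step shows that the stability condition needed to solve this nonconcave random problem exactly holds automatically above the threshold, whatever the two populations are. We also find the exact limit of the sparse variant, SPARDA.

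## 1 Introduction

When two populations are profiled on thousands of features, some projection will separate the samples even if the populations are identical. Anyone interpreting a fitted projection therefore needs to know how much of it is due to noise.

Mueller and Jaakkola [1] proposed to maximize the Wasserstein distance between the projected samples, either over all unit vectors (PDA) or over sparse ones (SPARDA). The optimal value is now known as the max-sliced Wasserstein distance. They closed by asking for a theory in the regime $d=O(n)$, comparable to the one that spiked covariance models provide for PCA. Such a theory should answer two questions: (Q1) What is the limit of the statistic? (Q2) When does the fitted direction carry information about the true difference, and how much?

For PCA, the answers come from the spectrum of a random matrix. PDA has no such description, and it is NP-hard in the worst case [2]. Maximizing a general function of the projected empirical distribution is a spin glass problem, for which a Parisi-type formula with replica symmetry breaking is conjectured in [3].

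We show that the Wasserstein objective is exactly solvable. Gaussian comparison gives an upper bound, and message passing attains it if a certain stability condition holds. Such conditions are usually hypotheses, to be checked for each model. Here we prove the condition for every pair of signal distributions with finite variance. It follows from a pointwise inequality for the optimal way of pulling two univariate laws apart (Lemma 2), together with the fact that the optimal direction beats pure noise (Lemma 3). If no direction beats pure noise, the difference of the sample means is already asymptotically optimal. These two cases cover all parameter values.

## 2 Related Work

Our model is the spiked transport model of Niles-Weed and Rigollet [4] with Gaussian noise. Convergence rates for max-sliced distances appear in [4–7], and [8] proves recovery guarantees for Wasserstein projection pursuit when $d/n$ is small enough. These bounds do not identify the limit or the threshold at a given $d/n$. For PCA, both are classical [9, 10].

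Projection pursuit on Gaussian noise was studied in [11, 12]. Closest to our work are the results of Montanari and Zhou [13]. They show that the attainable projected laws have Wasserstein radius exactly $\sqrt{d/n}$, and they give outer bounds for supervised models and in terms of entropy. Our upper bound follows their approach, and our isotropic null case is the two-sample version of their radius. Their ball also contains unattainable laws, so it does not by itself determine the limit when there is a signal.

Vilucchio et al. [14] combine Gordon's inequality [15] with message passing [16, 17] to solve nonconvex generalized linear models. They *assume* a regularity condition and a stability ("replicon") condition. We use the same combination and prove both conditions for PDA. Message passing and stochastic control are used to construct projections in [3]. Our variational problem is related to metric extrapolation in Wasserstein space [18], and our sparse construction discretizes Föllmer's drift [19].

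## 3 A Spiked Framework for Principal Differences

We observe $n$ independent copies of $X$ and, independently, $m$ copies of $Y$, where
$$X=(U_1,Z_1),\qquad Y=(U_2,Z_2)\qquad\text{in }\mathbb R^r\times\mathbb R^d .$$
The noise $Z_i\sim N(0,\Sigma)$ is independent of the signal $U_i$. PDA is rotation equivariant, so for PDA the signal may lie in any unknown subspace.

Let $W$ be the unsquared $L_2$ Wasserstein distance. For $\beta=(\theta,w)\in\mathbb R^r\times\mathbb R^d$, let $\widehat W(\beta)$ be the distance between the two samples projected on $\beta$. PDA maximizes $\widehat W$ over $\|\beta\|\le1$, and SPARDA adds the constraint $\|\beta\|_0\le k$. The component $\theta$ measures alignment with the signal.

Put $N=n+m$ and $\omega^2=1/n+1/m$. We always assume:

* (A1) The dimension $r$ and the laws of $U_1,U_2$ are fixed, with finite second moments.
* (A2) $N\to\infty$, $m/N\to p_1\in(0,1)$ and $n/N\to p_2=1-p_1$. Thus $n\omega^2\to1/p_1$ and $m\omega^2\to1/p_2$.

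We assume (A3) for PDA and (A4) for SPARDA. Each defines a *noise level* $\kappa$.

* (A3) The eigenvalues $s_j$ of $\Sigma$ lie in a fixed compact subset of $(0,\infty)$, and $\omega^2\sum_j\delta_{s_j}$ converges weakly to a finite nonzero measure $\varrho$. Set $\kappa^2=\int s\,d\varrho=\lim\omega^2\operatorname{tr}\Sigma$.
* (A4) $\Sigma=I$, $k\to\infty$, $d/k\to\infty$ and $2\omega^2k\log(d/k)\to\kappa^2\in(0,\infty)$.

## 4 The Limiting Variational Problems

### 4.1 Dense directions

For pairs $\mu=(\mu_1,\mu_2)$ and $\nu=(\nu_1,\nu_2)$ of laws on $\mathbb R$, write
$$W(\mu)=W(\mu_1,\mu_2),\qquad \Delta(\mu,\nu)^2=\sum_{i=1}^2\frac{W(\mu_i,\nu_i)^2}{p_i}.$$
Define
$$F(\mu,b)=\sup\{W(\nu):\Delta(\mu,\nu)\le b\}.$$
This is how far two laws can be pulled apart with a transport budget $b$. Lemma 1 reduces its computation to a one-parameter family of strongly concave programs.

Cauchy–Schwarz gives $|W(\mu)-W(\nu)|\le\Delta(\mu,\nu)$. Quantile functions identify the pairs, under $\Delta$, with a closed convex subset of a Hilbert space. Translating the two laws by $\pm(p_1b,-p_2b)$ costs $b$ and can widen the gap between their means by $b$. Hence
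$$b\le F(\mu,b)\le W(\mu)+b,\qquad |F(\mu,b)-F(\nu,b')|\le\Delta(\mu,\nu)+|b-b'|. \tag{1}$$

Let $G\sim N(0,1)$ be independent of the $U_i$. Let $\mu^{\theta,\sigma}$ be the pair of laws of
$$\xi_i=\theta^TU_i+\sigma G,$$
and write $F(\theta,\sigma,b)=F(\mu^{\theta,\sigma},b)$. For $\Sigma=I$, the limit of PDA will be
$$\Phi=\max_{\|\theta\|^2+\sigma^2=1}F(\theta,\sigma,\kappa\sigma).$$

For general $\Sigma$, we must also choose how to weight its eigenvectors. Consider the functions $\psi=c\psi_\eta$, where $c\ge0$, $\eta\in[0,1]$ and $\psi_\eta(s)=s/(1-\eta+\eta s)$. Put
$$\sigma_\psi^2=\int\psi^2d\varrho,\qquad \tau_\psi^2=\int\frac{\psi^2}{s}\,d\varrho,\qquad b_\psi=\int\psi\,d\varrho\le\kappa\tau_\psi,$$
and define
$$\Phi=\max\{F(\theta,\sigma_\psi,b_\psi):\ \|\theta\|^2+\tau_\psi^2\le1\}. \tag{2}$$
Since $F(\theta,\sigma,b)$ is homogeneous of degree one, this agrees with the previous formula when $\Sigma=I$.

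### 4.2 Sparse directions

For SPARDA the budget is measured by relative entropy. Given real variables $\zeta_i$ jointly distributed with $U_i$, set
$$I(\zeta)^2=\sum_{i=1}^2\frac2{p_i}\,\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\zeta_i\mid U_i)\,\|\,N(0,1)\big).$$
Under (A4), define
$$F_\kappa^{\rm sp}(\theta,\sigma)=\sup_{I(\zeta)\le\kappa}W(\theta^TU_1+\sigma\zeta_1,\ \theta^TU_2+\sigma\zeta_2),\qquad \Phi=\max_{\|\theta\|^2+\sigma^2\le1}F_\kappa^{\rm sp}(\theta,\sigma). \tag{3}$$

In both settings $\sigma\ge0$, and $\Theta$ denotes the compact set of $\theta$-components of the maximizers.

## 5 Theoretical Results

Let $\widehat\beta=(\widehat\theta,\widehat w)$ be any feasible direction whose value is within $o_P(1)$ of the global maximum. The proofs are in the Supplementary Information.

**Theorem 1 (PDA).** *Under (A1)–(A3), with $\Phi$ and $\Theta$ given by (2),*
$$\widehat W(\widehat\beta)\to\Phi\quad\text{and}\quad\operatorname{dist}(\widehat\theta,\Theta)\to0\qquad\text{in probability.}$$

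**Theorem 2 (SPARDA).** *Under (A1), (A2) and (A4), the same conclusions hold for SPARDA, with $\Phi$ and $\Theta$ given by (3).*

If $U_1$ and $U_2$ have the same law, both limits equal $\kappa$. In the next theorem we vary $\kappa$ by multiplying $n$ and $m$ by a common factor. Under (A3), this rescales $\varrho$.

**Theorem 3 (Phase transition).** *Suppose $U_1$ and $U_2$ have different laws. For each of the two methods there is a threshold $\kappa_c\in(0,\infty]$ with the following properties.*

1. *If $\kappa<\kappa_c$, then $\Phi>\kappa$ and $\Pr(\|\widehat\theta\|\ge c)\to1$ for some $c>0$. The permutation test based on the maximum of $\widehat W$ has power tending to one at every fixed level.*
2. *If $\kappa>\kappa_c$, then $\Phi=\kappa$ and $\widehat\theta\to0$ in probability.*
3. *We have $\kappa_c\ge\max_{\|\theta\|=1}W(\theta^TU_1,\theta^TU_2)$. If the means differ, then $\kappa_c=\infty$. Otherwise,*
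$$\kappa_c^2\le\|\operatorname{Cov}(U_1)/p_2+\operatorname{Cov}(U_2)/p_1\|_{\rm op}.$$

## 6 Examples

The calculations for these examples are in §S2.

**Mean shifts.** Suppose $U_1$ has the law of $U_2+\delta$, with $\delta\ne0$. For both methods,
$$\Phi=\sqrt{\|\delta\|^2+\kappa^2},\qquad\Theta=\{\pm\delta/\Phi\}.$$
For PDA, these are the limiting length and alignment of the difference of the sample means. Searching over all kinds of differences thus loses no alignment to first order.

**Variance spikes.** Consider PDA with $r=1$, $\Sigma=I$, $U_1\sim N(0,1+\ell)$ and $U_2\sim N(0,1)$, where $\ell>0$. Then $\Phi>\kappa$ exactly when
$$\ell>\lim\max\left\{\sqrt{d/n+d/m},\ d/m\right\}. \tag{4}$$
If $d\le m$, this condition is $\ell>\kappa$, and above the threshold
$$\Phi=\sqrt{(1+\ell)(1+\kappa^2/\ell)}-1,\qquad \widehat\theta^{\,2}\to\frac{1-\kappa^2/\ell^2}{1+\kappa^2/\ell}. \tag{5}$$
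Here $(1+\Phi)^2$ and the alignment are given by the spiked PCA formulas [9, 10], with aspect ratio $d/n+d/m$.

**Differences beyond two moments.** Let $\Sigma=I$ and $U_2\sim N(0,I_r)$, and let $U_1$ be bounded with mean zero and identity covariance. Then $0<\kappa_c<\infty$, and $\min_\Theta\|\theta\|$ stays bounded away from zero as $\kappa\uparrow\kappa_c$. For both methods, the alignment jumps at the threshold.

## 7 Conclusion

In the spiked model, the property of the populations that governs PDA and SPARDA is the inequality $\Phi>\kappa$. It says that some direction with a signal component, helped by overfitting, beats the best direction made of noise alone.

These results describe the global optimizer and do not give an efficient algorithm for finding an unknown signal subspace. We leave open non-Gaussian noise, noise covariances that differ between the populations, and sparsity proportional to $d$.

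# Supplementary Information

## S1 Proofs and Auxiliary Lemmas

Stack the signal parts of the observations in $S\in\mathbb R^{N\times r}$. The vector of projected observations is
$$S\theta+\Gamma\Sigma^{1/2}w,$$
where $\Gamma$ is an independent $N\times d$ standard Gaussian matrix. We may take $\Sigma$ diagonal. Write $i(l)\in\{1,2\}$ for the sample that contains row $l$.

For $y\in\mathbb R^N$, let $\operatorname{emp}(y)$ be the pair of empirical laws of its two blocks. By (A2),
$$\Delta(\operatorname{emp}(y),\operatorname{emp}(y'))\le(1+o(1))\,\omega\|y-y'\|. \tag{6}$$

The empirical laws of the two blocks of $S$ converge in Wasserstein distance to the laws of $U_1$ and $U_2$, in probability. Passing to subsequences, we may condition on $S$ and treat this convergence as deterministic. Our upper bounds use nothing else about $S$.

### S1.1 Proof of Theorem 1

Lemma 4 gives $\max\widehat W\le\Phi+o_P(1)$. Taking $\theta=0$ and $\psi(s)=s/\kappa$ in (2) shows that $\Phi\ge\kappa$.

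Suppose $\Phi=\kappa$. Take $\theta=0$, and take $w$ to be the unit vector along the difference of the two noise means. This difference has law $N(0,\omega^2\Sigma)$, so its norm tends to $\kappa$. Since $W$ dominates the difference of means, $\max\widehat W\ge\kappa-o_P(1)$.

Suppose $\Phi>\kappa$, and take a maximizer $(\theta,\psi)$ in (2). If $\psi=0$, then $\widehat W(\theta,0)\to\Phi$. Otherwise, Lemmas 3 and 5 give $\max\widehat W\ge\Phi-o_P(1)$.

Finally, apply Lemma 4 with $T=\{\theta:\|\theta\|\le1,\ \operatorname{dist}(\theta,\Theta)\ge\epsilon\}$, if this set is nonempty. By compactness, the resulting bound is strictly below $\Phi$. Hence $\Pr(\widehat\theta\in T)\to0$. ∎

For the lemmas, define
$$H(\mu,\lambda)=\sup_\nu\{W(\nu)^2-\lambda\Delta(\mu,\nu)^2\},\qquad\lambda>1.$$

**Lemma 1 (Duality).** *The supremum has a unique maximizer $\nu^\lambda$. It is continuous in $\lambda$, and $\partial_\lambda H=-\Delta(\mu,\nu^\lambda)^2$. Moreover,*
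$$F(\mu,b)^2=\inf_{\lambda>1}\{H(\mu,\lambda)+\lambda b^2\}, \tag{7}$$
*and $F(\theta,\sigma,b)$ is nonincreasing in $\sigma$.*

*Proof.* Let $Q_i$ and $Q_i+e_i$ be the quantile functions of $\mu_i$ and $\nu_i$, and put $|e|^2=\sum_i\|e_i\|_2^2/p_i$. The objective is
$$L_\lambda(e)=\|Q_1-Q_2+e_1-e_2\|_2^2-\lambda|e|^2 .$$
Since $\|e_1-e_2\|_2\le|e|$, this is strongly concave on a closed convex set. It has a unique maximizer $e^\lambda$, and
$$L_\lambda(e)\le H(\mu,\lambda)-(\lambda-1)|e-e^\lambda|^2 \tag{8}$$
for all feasible $e$.

We have $H\le\sup_{x\ge0}\{(W(\mu)+x)^2-\lambda x^2\}=\frac\lambda{\lambda-1}W(\mu)^2$. Taking $e=0$ in (8) therefore gives $|e^\lambda|\le W(\mu)/(\lambda-1)$. Adding (8) for two multipliers gives
$$(\lambda+\lambda'-2)|e^\lambda-e^{\lambda'}|^2\le(\lambda'-\lambda)(|e^\lambda|^2-|e^{\lambda'}|^2),$$
which proves continuity. The convex function $H(\mu,\cdot)$ has the continuous subgradient $-|e^\lambda|^2$, so this is its derivative.

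In (7), the inequality "$\le$" is immediate, and the case $b=0$ follows by letting $\lambda\to\infty$. Let $b>0$. Equality holds if $|e^\lambda|=b$ for some $\lambda$. Otherwise $|e^\lambda|<b$ for all $\lambda>1$. In that case, add to $e^\lambda$ the constants $c(p_1,-p_2)$, with $|c|\le2b$ chosen to make the norm equal to $b$. Both signs of $c$ are feasible, so the first variation vanishes and $L_\lambda$ decreases by exactly $(\lambda-1)c^2$. Thus
$$F^2\ge H+\lambda b^2-4(\lambda-1)b^2.$$
Letting $\lambda\downarrow1$ proves (7).

For the last claim, let $\widetilde\mu$ be obtained from $\mu$ by adding to each component independent noise with a common law. Couple $\widetilde\mu_i$ optimally with a given $\nu_i$. Condition on the added noise being $z$, and let $\nu_i^z$ be the conditional version of $\nu_i$, translated by $-z$. Then $\Delta(\widetilde\mu,\nu)^2\ge\mathbb E_z\Delta(\mu,\nu^z)^2$. Convexity and translation invariance of $W^2$ give $W(\nu)^2\le\mathbb E_zW(\nu^z)^2$. Hence $H(\widetilde\mu,\lambda)\le H(\mu,\lambda)$, and (7) finishes the proof. ∎

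**Lemma 2 (Derivative inequality).** *Let $\mu=\mu^{\theta,\sigma}$ with $\sigma>0$, and let $\lambda>1$. The monotone map from $\mu_i$ to $\nu_i^\lambda$ has the form $x\mapsto x+\varphi_i(x)$ with $\varphi_i$ Lipschitz. The quantities*
$$A(\lambda)=\sum_i\frac{\mathbb E\,\varphi_i'(\xi_i)^2}{p_i},\qquad B(\lambda)=-\sum_i\frac{\mathbb E\,\varphi_i'(\xi_i)}{p_i}$$
*satisfy*
$$A(\lambda)\le\frac\lambda{\lambda-1}B(\lambda).$$
*In particular, $B(\lambda)\ge0$.*

*Proof.* Let $\Pi$ be the projection of $L^2(0,1)$ onto the nondecreasing functions. We first show that, if $f$ has locally bounded variation, then
$$d(\Pi f)\le(df)_+\qquad\text{as measures.} \tag{9}$$
Recall that $\Pi f$ is the derivative of the greatest convex minorant of the primitive of $f$. Thus $K(u)=\int_0^u(f-\Pi f)$ is nonnegative, and $\Pi f$ is locally constant where $K>0$. At a zero $u$ of $K$, minimality gives $f(u-)\le\Pi f(u-)$ and $\Pi f(u+)\le f(u+)$.

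A compact interval $J\subset(0,1)$ containing no zero has $d(\Pi f)(J)=0$. Otherwise, let $u\le u'$ be its first and last zeros. Then
$$d(\Pi f)(J)=\Pi f(u'+)-\Pi f(u-)\le f(u'+)-f(u-)\le(df)_+(J).$$
This proves (9).

Since $\sigma>0$, each $Q_i$ is a smooth bijection from $(0,1)$ to $\mathbb R$, with derivative $q_i>0$. Let $R_i=Q_i+e_i^\lambda$. The first-order conditions for $L_\lambda$ are
$$R_1=\Pi\Big(Q_1+\frac{p_1}\lambda(R_1-R_2)\Big),\qquad R_2=\Pi\Big(Q_2+\frac{p_2}\lambda(R_2-R_1)\Big). \tag{10}$$
By (9), $0\le dR_i\le dQ_i+(p_i/\lambda)\,dR_i$. Hence $\varphi_i=R_i\circ Q_i^{-1}-\mathrm{id}$ is Lipschitz.

Put $a_i=\varphi_i'(Q_i)/p_i$, so that $R_i'=q_i(1+p_ia_i)\ge0$. Applying (9) to (10) again shows that, almost everywhere,
$$R_1'=0\quad\text{or}\quad\lambda q_1a_1\le R_1'-R_2', \tag{11}$$
and likewise with the indices exchanged. We claim that at every such point
$$p_1a_1^2+p_2a_2^2\le-\frac\lambda{\lambda-1}(a_1+a_2). \tag{12}$$

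If both $a_i\le0$, this follows from $p_i|a_i|\le1$. Otherwise, by symmetry, let $a_2=y>0$. Then $R_2'>0$, so
$$c:=R_2'-R_1'\ge\lambda q_2y>0.$$
By (11), $a_1=-x$ with $0<x\le1/p_1$, and either $x=1/p_1$ or $\lambda q_1x\ge c$. In both cases,
$$R_1'\ge\frac c\lambda\Big(\frac1x-p_1\Big),\qquad R_2'\le\frac c\lambda\Big(\frac1y+p_2\Big).$$
Subtracting gives $\lambda\le1/y-1/x+1$, that is, $(\lambda-1)xy\le x-y$. In particular $y<x$, and
$$p_1x^2+p_2y^2\le p_1x(x-y)+xy\le(x-y)\Big(1+\frac1{\lambda-1}\Big).$$
This is (12). Integrating it over $(0,1)$ proves the lemma. ∎

**Lemma 3 (Stability is automatic).** *Suppose $\Phi>\kappa$, and let $(\theta,\psi)$ maximize (2), with $\psi\ne0$. Write $\sigma,\tau,b$ for $\sigma_\psi,\tau_\psi,b_\psi$. For some $\lambda>1$, the maps of Lemma 2 satisfy*
$$\sum_i\frac{\mathbb E\,\varphi_i(\xi_i)^2}{p_i}=b^2,\qquad W(\nu^\lambda)=\Phi,\qquad\sigma^2A(\lambda)<b^2. \tag{13}$$

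*Proof.* Write $H_\sigma(\lambda)=H(\mu^{\theta,\sigma},\lambda)$. We compare the maximizer with the point $(\theta,(1-\epsilon)\psi)$. Homogeneity and (2) give
$$F(\theta,(1-\epsilon)\sigma,(1-\epsilon)b)^2\le\Phi^2\big(\|\theta\|^2+(1-\epsilon)^2\tau^2\big).$$
By (7), for small $\epsilon>0$ there is $\lambda_\epsilon>1$ such that
$$H_{(1-\epsilon)\sigma}(\lambda_\epsilon)+\lambda_\epsilon(1-\epsilon)^2b^2\le\Phi^2-2\epsilon\Phi^2\tau^2+O(\epsilon^2). \tag{14}$$
The multipliers $\lambda_\epsilon$ are bounded, because $H\ge0$ and $b>0$.

Use the maximizer for $H_\sigma(\lambda_\epsilon)$ as a competitor for $H_{(1-\epsilon)\sigma}(\lambda_\epsilon)$, coupling $\xi_i+\varphi_i(\xi_i)$ with $\xi_i-\epsilon\sigma G$. Gaussian integration by parts gives
$$\sum_i\frac{\mathbb E[G\varphi_i(\xi_i)]}{p_i}=-\sigma B. \tag{15}$$
The squared cost of the coupling therefore changes by $-2\epsilon\sigma^2B(\lambda_\epsilon)+\epsilon^2\sigma^2/(p_1p_2)$. Hence
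$$H_{(1-\epsilon)\sigma}(\lambda_\epsilon)\ge H_\sigma(\lambda_\epsilon)+2\epsilon\lambda_\epsilon\sigma^2B(\lambda_\epsilon)-O(\epsilon^2).$$
Combine this with (14), and use (7) once more:
$$0\le H_\sigma(\lambda_\epsilon)+\lambda_\epsilon b^2-\Phi^2\le2\epsilon\Big[\lambda_\epsilon\big(b^2-\sigma^2B(\lambda_\epsilon)\big)-\Phi^2\tau^2\Big]+O(\epsilon^2). \tag{16}$$

Since $B\ge0$ and $\tau\ge b/\kappa$, we get $\liminf\lambda_\epsilon\ge\Phi^2/\kappa^2>1$. Pass to a subsequence with $\lambda_\epsilon\to\lambda>1$. By (16), $\lambda$ attains the infimum in (7). The derivative there vanishes, so $\Delta(\mu^{\theta,\sigma},\nu^\lambda)=b$ and $W(\nu^\lambda)^2=H_\sigma(\lambda)+\lambda b^2=\Phi^2$.

By (15) and Lemma 1, $B$ is continuous in $\lambda$. Dividing (16) by $\epsilon$ and passing to the limit gives
$$\lambda\sigma^2B(\lambda)\le(\lambda-\Phi^2/\kappa^2)\,b^2.$$
Lemma 2 now yields
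$$\sigma^2A(\lambda)\le\frac{\lambda-\Phi^2/\kappa^2}{\lambda-1}\,b^2<b^2.\qquad∎$$

**Lemma 4 (Upper bound).** *Let $T$ be a nonempty closed subset of the unit ball of $\mathbb R^r$, and let $\Phi_T$ be the maximum in (2) restricted to $\theta\in T$. Then*
$$\max_{\|\beta\|\le1,\ \theta\in T}\widehat W(\beta)\le\Phi_T+o_P(1).$$

*Proof.* Let $g\in\mathbb R^N$ and $h\in\mathbb R^d$ be independent standard Gaussian vectors. For compact $K\subset\mathbb R^d\times\mathbb R^N$, Gordon's min–max inequality [15], applied to $\min_{(v,y)\in K}\max_{\|z\|=1}z^T(\Gamma v-y)$, gives
$$\Pr\big(\exists(v,y)\in K:\Gamma v=y\big)\le2\Pr\big(\exists(v,y)\in K:\big\|y-\|v\|g\big\|\le h^Tv\big).$$
Take $K$ to be the set of pairs $(\Sigma^{1/2}w,y)$ with $\|y\|\le R$ such that, for some $\theta\in T$,
$$\|(\theta,w)\|\le1\quad\text{and}\quad W(\operatorname{emp}(S\theta+y))\ge\Phi_T+\epsilon.$$
It suffices to show that the right side tends to zero uniformly in $R$.

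For $w\ne0$, put $v=\Sigma^{1/2}w$, $\tau=\|w\|$ and $\sigma=\|v\|$. By Cauchy–Schwarz and the law of large numbers,
$$\omega h^Tv\le\big((1-\eta)\tau^2+\eta\sigma^2\big)^{1/2}\Big(\int\psi_\eta\,d\varrho\Big)^{1/2}+o_P(1). \tag{17}$$
The error is uniform in $w$ and in $\eta\in[0,1]$, since $\psi_\eta$ is uniformly Lipschitz in $\eta$.

Choose $\psi=c\psi_\eta$ as follows.

* If $\sigma_{\psi_0}/\tau_{\psi_0}\le\sigma/\tau$, take $\eta=0$ and $\tau_\psi=\tau$.
* Otherwise, if $\sigma_{\psi_1}/\tau_{\psi_1}\ge\sigma/\tau$, take $\eta=1$ and $\sigma_\psi=\sigma$.
* In the remaining case, the intermediate value theorem gives $\eta$ and $c$ with $\tau_\psi=\tau$ and $\sigma_\psi=\sigma$.

In each case $\tau_\psi\le\tau$, $\sigma_\psi\le\sigma$, and
$$(1-\eta)\tau^2+\eta\sigma^2=(1-\eta)\tau_\psi^2+\eta\sigma_\psi^2=c^2\int\psi_\eta\,d\varrho .$$
So (17) says that $\omega h^Tv\le b_\psi+o_P(1)$. For $w=0$, take $\psi=0$.

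In each sample, the empirical law of the rows $(S_l,g_l)$ converges in Wasserstein distance. Hence $\operatorname{emp}(S\theta+\sigma g)\to\mu^{\theta,\sigma}$ in probability, uniformly over bounded $(\theta,\sigma)$. If $\|y-\sigma g\|\le h^Tv$, then (1), (6) and Lemma 1 give
$$W(\operatorname{emp}(S\theta+y))\le F(\theta,\sigma,b_\psi)+o_P(1)\le F(\theta,\sigma_\psi,b_\psi)+o_P(1)\le\Phi_T+o_P(1),$$
uniformly. With probability tending to one, this excludes every point of $K$. ∎

**Lemma 5 (Attainment).** *In the setting of Lemma 3, $\max_{\|\beta\|\le1}\widehat W(\beta)\ge\Phi-o_P(1)$.*

*Proof.* Define $f:\mathbb R^N\to\mathbb R^N$ and a diagonal matrix $M$ by
$$f(z)_l=\varphi_{i(l)}\big((S\theta)_l+z_l\big),\qquad M_{jj}=\frac{\psi(s_j)}{p_1p_2b}.$$
Since $N\omega^2\to1/(p_1p_2)$,
$$\frac{\operatorname{tr}M}N\to1,\qquad\frac{\operatorname{tr}M^2}N\to\frac{\sigma^2}{p_1p_2b^2},\qquad\frac{\operatorname{tr}(\Sigma^{-1}M^2)}N\to\frac{\tau^2}{p_1p_2b^2}. \tag{18}$$
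Start from $h^0=b\sqrt{p_1p_2}\,\mathbf 1$, with the convention $f(z^{-1})=0$, and iterate
$$z^t=\frac{\Gamma Mh^t}{\sqrt N}-\frac{\operatorname{tr}M}Nf(z^{t-1}),\qquad h^{t+1}=\frac{\Gamma^Tf(z^t)}{\sqrt N}-\frac{\mathbb E\operatorname{div}f(\bar z^t)}N\,Mh^t .$$
Here $\bar h^0=h^0$. The sequences $(\bar z^t)_{t\ge0}$ and $(\bar h^t)_{t\ge1}$ are independent centered Gaussian sequences, i.i.d. across coordinates, with coordinate covariances
$$\operatorname{Cov}(\bar z^s,\bar z^t)=\lim\frac{\mathbb E\langle M\bar h^s,M\bar h^t\rangle}N,\qquad\operatorname{Cov}(\bar h^{s+1},\bar h^{t+1})=\lim\frac{\mathbb E\langle f(\bar z^s),f(\bar z^t)\rangle}N.$$

We use state evolution [17, Theorem 1]. It requires that $d/N$ have a positive finite limit, that the maps $f$ and $M$ be uniformly Lipschitz, that the displayed limits exist for all input covariances, and that the variances be positive. It concludes that any uniformly pseudo-Lipschitz function of finitely many iterates, with norms divided by $\sqrt N$, is within $o_P(1)$ of its expectation at the Gaussian vectors.

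The limits exist by (18) and the Wasserstein convergence of the rows of $S$. By (13), (18) and induction, the coordinates of $\bar z^t$ have variance $\sigma^2$, and those of $\bar h^{t+1}$ have variance $p_1p_2b^2$. So the theorem applies.

Let $\rho_t$ be the correlation of $\bar z^{t-1}$ and $\bar z^t$. Then $\rho_1=0$ and $\rho_{t+1}=\chi(\rho_t)$, where
$$\chi(\rho)=\frac1{b^2}\sum_i\frac{\mathbb E\big[\varphi_i(\theta^TU_i+\sigma G)\,\varphi_i(\theta^TU_i+\sigma G_\rho)\big]}{p_i}$$
and $(G,G_\rho)$ is a standard Gaussian pair with correlation $\rho$. Expanding in Hermite polynomials conditionally on $U_i$ shows that $\chi$ is a power series with nonnegative coefficients. By (13),
$$\chi(1)=1,\qquad\chi'(1)=\sigma^2A(\lambda)/b^2<1.$$
Convexity gives $1-\rho_{t+1}\le\chi'(1)(1-\rho_t)$, so $\rho_t\to1$.

Put $w^t=\Sigma^{-1/2}Mh^t/\sqrt N$. By (18), $\|w^t\|\to\tau$ in probability, so $(\theta,w^t)$ is feasible after rescaling by $1+o_P(1)$. Its vector of projected observations is
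$$S\theta+z^t+(1+o(1))f(z^{t-1}).$$
By (6) and state evolution, $\widehat W(\theta,w^t)$ converges in probability to the distance between the laws of
$$\theta^TU_i+\sigma G+\varphi_i(\theta^TU_i+\sigma G_{\rho_t}),\qquad i=1,2.$$
As $t\to\infty$, this distance tends to $W(\nu^\lambda)=\Phi$. ∎

### S1.2 Proof of Theorem 2

We use Föllmer's representation of entropy [19]. Let $\mathbb B$ be a standard Brownian motion. For every adapted drift $a$, the law $\pi$ of $\mathbb B_1+\int_0^1a_t\,dt$ satisfies
$$2\,\mathrm{KL}(\pi\,\|\,N(0,1))\le\mathbb E\int_0^1a_t^2\,dt.$$
Every $\pi$ of finite relative entropy arises in this way with equality. The optimal drift is the logarithmic derivative of the heat extension of its density, evaluated along the path. This is smooth for $t<1$, so the drift is adapted to $\mathbb B$ and depends measurably on $\pi$.

Apply this conditionally on $U_i$. Any pair $\zeta$ with $I(\zeta)<\infty$ can then be written as
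$$\zeta_i=\mathbb B_1+\int_0^1a_{i,t}\,dt,\qquad I(\zeta)^2=\sum_i\frac1{p_i}\,\mathbb E\int_0^1a_{i,t}^2\,dt. \tag{19}$$
Multiplying the drifts by $\kappa'/\kappa$, and comparing $\zeta_i$ with $\mathbb B_1$, give respectively
$$F^{\rm sp}_\kappa(\theta,\sigma)\le F^{\rm sp}_{\kappa'}(\theta,\sigma)+\sigma(\kappa-\kappa')\quad(0\le\kappa'\le\kappa),\qquad F^{\rm sp}_\kappa(\theta,\sigma)\le F(\theta,\sigma,\kappa\sigma). \tag{20}$$
Equation (19) also bounds the second moments of $\zeta_i$, so $F^{\rm sp}_\kappa$ is Lipschitz in $(\theta,\sigma)$.

**Upper bound.** We have $k\log(ed/k)=O(N)$. Gaussian operator norm bounds and a union bound over supports therefore give a constant $C$ such that, with probability tending to one,
$$\|\Gamma w\|\le C\sqrt N\|w\|\qquad\text{for all $k$-sparse }w. \tag{21}$$
Fix $\epsilon>0$ and a feasible $(\theta,\sigma)$. For $g\sim N(0,I_N)$, consider the event
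$$E=\big\{\|g\|\le C\sqrt N,\ \ W(\operatorname{emp}(S\theta+\sigma g))\ge F_\kappa^{\rm sp}(\theta,\sigma)+6\epsilon\big\},$$
and suppose it has positive probability.

Round the entries of $S\theta+\sigma g$ to $\epsilon\mathbb Z$, and partition $E$ according to the resulting pair of empirical laws. The entries are $O(\sqrt N)$, so there are at most $(N+1)^{O(\sqrt N)}=e^{o(N)}$ parts. Let $E'$ be the most likely part, and let $\pi_l$ be the law of $g_l$ given $E'$. Superadditivity of entropy relative to a product measure gives
$$\sum_l\mathrm{KL}(\pi_l\,\|\,N(0,1))\le\log\frac1{\Pr(E')}\le\log\frac1{\Pr(E)}+o(N).$$

Couple $U_i$ with a uniform index $l$ from sample $i$ so that $\mathbb E\|U_i-S_l\|^2\to0$. Then draw $\zeta_i$ from $\pi_l$. By convexity of relative entropy,
$$I(\zeta)^2\le(2+o(1))\,\omega^2\log\frac1{\Pr(E)}+o(1).$$
On $E'$, each empirical law is within $\epsilon$ of a fixed rounded law. By convexity of $W^2$, so is its conditional average, which is the law of $\theta^TS_l+\sigma\zeta_i$. Hence
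$$W(\theta^TU_1+\sigma\zeta_1,\ \theta^TU_2+\sigma\zeta_2)\ge F^{\rm sp}_\kappa(\theta,\sigma)+2\epsilon-o(1).$$
By (20), this forces $I(\zeta)\ge\kappa+\epsilon$ for large $N$. Thus
$$\Pr(E)\le\exp\Big(-\frac{(\kappa+\epsilon)^2-o(1)}{2\omega^2}\Big).$$

Take an $\epsilon$-net of the unit vectors on each support of size $k$. The total number of net points is at most
$$(ed/k)^k(3/\epsilon)^k=\exp\Big(\frac{\kappa^2+o(1)}{2\omega^2}\Big).$$
Apply the tail bound to $g=\Gamma\bar w$ for each net point $\bar w$, and to each point of a finite $\epsilon$-net of pairs $(\theta,\sigma)$. A union bound and (21) give
$$\widehat W(\theta,w)\le F^{\rm sp}_\kappa(\theta,\|w\|)+O(\epsilon) \tag{22}$$
for all feasible directions, with probability tending to one.

**Lower bound.** Here we do not condition on $S$. Take a maximizing $(\theta,\sigma)$. By (20), it suffices to attain the value of each pair $\zeta$ with $I(\zeta)<\kappa$. Approximate the drifts in (19), in $L^2$, by bounded step processes depending on $U_i$ and finitely many past increments. We may then assume that
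$$\zeta_i=\frac1{\sqrt J}\sum_{j=1}^Jg_j+\frac1J\sum_{j=1}^Ja_{ij}(U_i,g_1,\dots,g_{j-1}),$$
where the $g_j$ are independent standard Gaussians. The numbers $\kappa_j^2=J^{-1}\sum_i\mathbb Ea_{ij}^2/p_i$ sum to less than $\kappa^2$, and a small perturbation makes them all positive.

Divide the columns of $\Gamma$ into $J$ disjoint pools of size $\lfloor d/J\rfloor$. We construct Gaussian vectors $g^1,\dots,g^J$ in turn. In round $j$, define $a^j\in\mathbb R^N$ by
$$a_l^j=a_{i(l)j}(S_l,g_l^1,\dots,g_l^{j-1}).$$
From pool $j$, select the $k_j=\lfloor k\kappa_j^2/\kappa^2\rfloor$ columns with the largest inner products with $a^j$.

The selection is independent of the components of these columns orthogonal to $a^j$. Along $a^j$, their components are the top $k_j$ of $\lfloor d/J\rfloor$ standard Gaussians, whose average is $(1+o_P(1))\sqrt{2\log(d/k)}$. So the sum of the selected columns, divided by $\sqrt{k_j}$, equals
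$$g^j+(1+o_P(1))\,\frac{\kappa_j}\omega\,\frac{a^j}{\|a^j\|}.$$
Here $g^j$ is the orthogonal component, completed by a fresh standard Gaussian along $a^j$. It is standard Gaussian and independent of the past.

By the law of large numbers, $\omega\|a^j\|\to\sqrt J\kappa_j$. Give each column selected in round $j$ the weight $(Jk_j)^{-1/2}$. This defines a unit vector $\bar w$, with at most $k-r$ nonzero entries for large $N$, such that
$$\Gamma\bar w=\frac1{\sqrt J}\sum_jg^j+\frac1J\sum_ja^j+o_P(\sqrt N)$$
in Euclidean norm. Within each sample, the rows $(S_l,g^1_l,\dots,g^J_l)$ are i.i.d. Hence $\widehat W(\theta,\sigma\bar w)$ converges in probability to the value of $\zeta$.

This proves convergence of the maximum. The statement about $\widehat\theta$ follows from (22) and compactness. ∎

### S1.3 Proof of Theorem 3

Opposite translations show that
$$\Phi^2\ge\kappa^2+\|\mathbb EU_1-\mathbb EU_2\|^2. \tag{23}$$
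In the dense case use $\psi\propto s$. In the sparse case use $\zeta_1=G+p_1\kappa$ and $\zeta_2=G-p_2\kappa$. By (1) and (20), the objective in either problem is at most
$$W(\mu^{\theta,\sigma})+\kappa\sqrt{1-\|\theta\|^2}. \tag{24}$$
In particular, it is at most $\kappa$ at $\theta=0$, and $\Phi=\kappa$ when the signal laws agree.

Let $\theta\in\Theta(\kappa)$ and $0<\kappa'<\kappa$. We claim that
$$\Phi(\kappa')\ge\Phi(\kappa)-(\kappa-\kappa')\sqrt{1-\|\theta\|^2}. \tag{25}$$
In the sparse case this is (20). In the dense case, $\varrho$ is multiplied by $(\kappa'/\kappa)^2$. Multiplying $\psi$ by $\kappa/\kappa'$ then preserves $\sigma_\psi$ and $\tau_\psi$, and multiplies $b_\psi$ by $\kappa'/\kappa$. Now apply (1) and $b_\psi\le\kappa\tau_\psi$.

Thus $\Phi(\kappa)-\kappa$ is nonnegative and nonincreasing. Set $\kappa_c=\sup\{\kappa:\Phi(\kappa)>\kappa\}$. For $\kappa<\kappa_c$, the compact set $\Theta$ excludes zero. For $\kappa>\kappa_c$, applying (25) with $\kappa'\in(\kappa_c,\kappa)$ forces $\Theta=\{0\}$. Theorems 1 and 2 give the claims about $\widehat\theta$.

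After a uniform permutation of the labels, the empirical laws of both blocks of $S$ converge in Wasserstein distance to the same mixture. The noise is still Gaussian and independent of $S$. Our upper bounds show that the permuted statistic is at most $\kappa+o_P(1)$. By Markov's inequality, the same holds for every fixed quantile of the permutation distribution. The power therefore tends to one when $\Phi>\kappa$.

For part 3, the lower bound follows by taking $\sigma=0$, and it is positive by the Cramér–Wold theorem. If the means differ, (23) gives $\kappa_c=\infty$.

Suppose the means agree. Let $x_i$ be the standard deviation of $\theta^TU_i$. Let $\nu_i$ have standard deviation $y_i$ and mean $\mathbb E\theta^TU_i+c_i$. Then
$$W(\nu)^2\le(c_1-c_2)^2+y_1^2+y_2^2,\qquad\Delta(\mu^{\theta,0},\nu)^2\ge\sum_i\frac{c_i^2+(y_i-x_i)^2}{p_i}.$$
Cauchy–Schwarz gives $(c_1-c_2)^2\le\sum_ic_i^2/p_i$ and $y_i^2\le(y_i-x_i)^2/p_i+x_i^2/(1-p_i)$. With Lemma 1, we obtain
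$$F(\theta,\sigma,b)^2\le F(\theta,0,b)^2\le b^2+\theta^T\big(\operatorname{Cov}(U_1)/p_2+\operatorname{Cov}(U_2)/p_1\big)\theta.$$
Since $b^2\le\kappa^2(1-\|\theta\|^2)$, this gives the stated bound for PDA. The second inequality in (20) gives it for SPARDA. ∎

## S2 Derivation of the Examples

**Mean shifts.** Here $W(\mu^{\theta,\sigma})=|\theta^T\delta|$. The maximum of (24) matches (23), and it is attained only at $\theta=\pm\delta/\Phi$.

**Variance spikes.** On $\theta^2+\sigma^2=1$, the two laws are centered Gaussians with standard deviations $a=\sqrt{1+\ell\theta^2}$ and $1$. The budget is $b=\kappa\sigma$.

Suppose $p_2\kappa\le1$. The standard deviations $a+p_1b$ and $1-p_2b$ attain the upper bound in (1), so
$$\Phi=\max_{|\theta|\le1}\Big\{\sqrt{1+\ell\theta^2}-1+\kappa\sqrt{1-\theta^2}\Big\}.$$
This objective is strictly concave in $\theta^2$. Differentiating gives the threshold $\ell>\kappa$ and the formulas (5). Since $p_2\kappa^2=\lim d/m$, this case includes $d\le m$.

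Suppose $p_2\kappa>1$ and $\theta\ne0$. For $1<\lambda\le1+p_2(a-1)$, the conditions (10) are solved by $R_2=0$ and $R_1=\lambda Q_1/(\lambda-p_1)$. Hence
$$H=\frac{\lambda a^2}{\lambda-p_1}-\frac\lambda{p_2}.$$
Letting $\lambda\downarrow1$ in (7) gives $F^2\le\kappa^2+\theta^2(\ell/p_2-\kappa^2)$. By convexity in $\lambda$, equality holds when $b^2\ge p_1a^2/p_2^2+1/p_2$, which is true for small $\theta$. The threshold is therefore $\ell>p_2\kappa^2$. The two cases together give (4).

**Differences beyond two moments.** By homogeneity, maximizers satisfy $\|\theta\|^2+\sigma^2=1$, so the second law is $N(0,1)$. Let $\mathsf h_j$ be the orthonormal Hermite polynomials. Talagrand's transport inequality, the bound $\mathrm{KL}\le\chi^2$ and Mehler's formula give
$$W(\mu^{\theta,\sigma})^2\le2\sum_{j\ge3}\|\theta\|^{2j}\Big(\mathbb E\,\mathsf h_j\big(\theta^TU_1/\|\theta\|\big)\Big)^2 .$$
Cramér's bound $|\mathsf h_j(x)|\le2e^{x^2/4}$ and the boundedness of $U_1$ imply $W(\mu^{\theta,\sigma})\le C\|\theta\|^3$ for $\|\theta\|\le1/2$. By (24), the objective is less than $\kappa$ whenever $0<\|\theta\|<\min\{1/2,\kappa/(2C)\}$. For $\kappa<\kappa_c$ we also have $0\notin\Theta$, so every maximizer has $\|\theta\|\ge\min\{1/2,\kappa/(2C)\}$. This proves the jump.
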